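\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem*{lemmaA}{Lemma A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The average regression effect without smoothness in time:\\ minimax rates for bounded time-fixed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under non-proportional hazards, weighting the partial likelihood score by marginal survival estimates the average regression effect only approximately. We determine how well the average itself, over a finite follow-up period, can be estimated when the coefficient $\beta(t)$ and the baseline hazard are merely measurable. The covariates are fixed in time and lie in a cube, and the cumulative hazard is bounded on a slightly larger cube. Censoring is conditionally independent and satisfies a positivity condition, but is not modelled. For every covariate distribution and every sample size, we find the minimax risk for truncated squared error up to constant factors, and we give a single estimator that attains it. The rate is $n^{-1/2}$ if and only if the covariate distribution has finite Fisher information for location in the coordinate concerned. The estimator is then asymptotically normal, and locally asymptotically minimax at interior laws with bounded $\beta$. A uniform covariate gives the rate $n^{-1/2}\log n$. A covariate with finitely many values admits no uniformly consistent estimator. Knowing the marginal survival function does not improve these rates. It is decisive, however, for the average over a reference distribution whose density is comparable to the marginal density: this average can be estimated at the same rate when the marginal is known, and has no uniformly consistent estimator when it is not.
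\end{abstract}

\section{Introduction}

Much of the appeal of the proportional hazards model (Cox, 1972) is that it describes each covariate by one number and needs no smoothing in time. When effects change during follow-up, the natural extension is
\begin{equation}\label{model}
\lambda(t\mid Z)=\lambda_0(t)\exp\{\beta(t)'Z\},
\end{equation}
and one would like to keep both features. The partial likelihood estimator is a poor summary here, because its limit depends on the censoring (Struthers and Kalbfleisch, 1986). Xu and O'Quigley (2000) proposed to aim at the average effect $E[\beta(T)]$, and weighted the score by Kaplan--Meier increments. Duroux, Chauvel and O'Quigley (2016) took the weights from a known or parametric marginal survival function. Their paper raises two questions. Can the average be estimated without first estimating the function $\beta$? And what does knowledge of marginal survival contribute?

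Both weighted estimators converge to the root $\beta^*$ of a nonlinear equation. The passage from $\beta^*$ to $E[\beta(T)]$ is an approximation, which rests on a Taylor expansion and on $\mathrm{Var}(Z\mid T=t)$ being constant. Later work allows for covariate-dependent censoring or confounding, but keeps a target of the same kind (Boyd et al., 2012; Hattori and Henmi, 2012; Luo et al., 2023) or adopts a different summary (Meng et al., 2026). One can instead integrate an estimate of $\beta(\cdot)$, at the price of smoothness assumptions in time (Zucker and Karr, 1990; Murphy and Sen, 1991; Martinussen et al., 2002; Tian et al., 2005). We know of no published result that says when such assumptions can be dropped.

We answer both questions for the average $\theta=E[\beta_1(T)\mid T\le\tau]$ of one coordinate over a follow-up period $[0,\tau]$. We assume that $Z$ is time-fixed with law $Q$ on $[-1,1]^d$, that $\int_0^\tau e^{R|\beta|}\lambda_0\,dt$ is bounded for some $R>1$, and that censoring is conditionally independent. The probability of failure by $\tau$, and the conditional probability of remaining uncensored, are bounded below. The minimax error is then of exact order $\omega_Q(n^{-1/2})$, where
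\begin{equation}\label{modulus}
\omega_Q(\eps)=\sup\Big\{\int\frac{\partial g}{\partial z_1}\,dQ\ :\ g(z)=\int e^{b'z}\eta(db),\ \int e^{R|b|}|\eta|(db)\le1,\ \int g^2dQ\le\eps^2\Big\},
\end{equation}
$\eta$ is a signed measure and $|b|=\sum_j|b_j|$. The constants depend on neither $Q$ nor $n$. The upper bound is attained without knowledge of $Q$, of the censoring law or of the marginal survival function. The lower bound holds when all three are known. For a scalar covariate this gives the following orders.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Covariate distribution & Minimax error\\
\hline
finite Fisher information & $n^{-1/2}$, and only in this case\\
uniform on $[0,1]$ & $n^{-1/2}\log n$\\
half at $0$, half uniform on $[s,1]$ & $n^{-\gamma/2+o(1)}$, with $\gamma\in(0,1)$ a harmonic measure\\
any infinite support & tends to zero\\
finite support & does not tend to zero\\
\hline
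\end{tabular}
\end{center}
Thus regularity of the covariate distribution can replace regularity in time altogether. The reason is that $\beta_1(t)$ is the derivative of the log hazard in $z_1$, and this derivative can be moved onto the covariate distribution of the survivors.

Several of our tools are borrowed. The integration by parts is that of Hudson (1978) for exponential families and of Stoker (1986) for average derivatives; see also Newey and Stoker (1993) and, for hazards, G{\o}rgens (2004). The duality between a modulus and a linear estimator comes from Donoho and Liu (1991) and Donoho (1994), and Polyanskiy and Wu (2019) develop it for mixtures. Balancing weights, and their analysis by comparison with population weights, follow Hirshberg and Wager (2021). The lower bound combines the rapidly varying priors of Ritov and Bickel (1990) with the relaxed controls of Young (1969). The difficulty here is that the functional is nonlinear, since the survivors' distribution itself depends on the unknown $\beta(\cdot)$. We handle this by updating the weights from one failure to the next, and by working in a Banach algebra that contains the conditional survival functions.

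Section \ref{Inference} defines the estimator. Section \ref{Properties} proves the risk bounds and describes the role of marginal survival. Efficiency is studied in Section \ref{Efficiency}, and Section \ref{Illustration} computes the two intermediate rates in the table.

\section{Inference for the average effect}\label{Inference}

Let $T$ be a failure time with marginal distribution function $F$, let $C$ be a censoring time, and let $Z$ have law $Q$ on $\Z=[-1,1]^d$. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C,\tau)$ and $\Delta=I\{T\le\min(C,\tau)\}$. Model \eqref{model} holds on $[0,\tau]$ with measurable $\lambda_0$ and $\beta$. Fix $R>1$ and $K\ge30$. Our assumptions are the following.
\begin{enumerate}[(A)]\itshape
\item (Finite cumulative hazard) $\int_0^\tau e^{R|\beta(t)|}\lambda_0(t)\,dt\le K$.
\item (Censoring) $C$ and $T$ are independent given $Z$, and $G_t(z)=P(C\ge t\mid Z=z)\ge1/K$ for $t\le\tau$.
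\item (Failures occur) $F(\tau)\ge1/K$.
\end{enumerate}
Up to a factor $2^d$, assumption (A) says that the cumulative hazard given by \eqref{model} is bounded on $[-R,R]^d$. It does not require $\beta$ to be bounded. We write $\cP(Q)$ for the set of laws that satisfy \eqref{model} and (A)--(C) with covariate law $Q$. Unless stated otherwise, $c$ is a positive constant that depends only on $(d,R,K)$ and may change from line to line.

We allow a known measurable weight $w$ with $1/K\le w\le K$, and put
\[
\kappa=\int_0^\tau w\,dF,\qquad \theta=\kappa^{-1}\int_0^\tau w\,\beta_1\,dF.
\]
The average effect corresponds to $w=1$.

Write $\lambda_t$, $\Lambda_t$ and $S_t=e^{-\Lambda_t}$ for the conditional hazard, cumulative hazard and survival function, regarded as functions of $z$. Let $\partial=\partial/\partial z_1$, $e_b(z)=e^{b'z}$, $Q(g)=\int g\,dQ$ and $\|g\|_Q^2=Q(g^2)$. The measure $\pi_t=S_tQ$ describes the covariates of the survivors. Since $dF=\pi_t(\lambda_t)dt$ and $\partial\lambda_t=\beta_1(t)\lambda_t$, we have
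\begin{equation}\label{theta}
\kappa=\int_0^\tau w(t)\,\pi_t(\lambda_t)\,dt,\qquad \theta=\kappa^{-1}\int_0^\tau w(t)\,\pi_t(\partial\lambda_t)\,dt.
\end{equation}

For $p\ge1$, let $\A_p$ be the space of functions $g=\int e_b\,\eta(db)$ with $\|g\|_p=\int e^{p|b|}|\eta|(db)<\infty$. Products of functions correspond to convolutions of measures, so $\A_p$ is a Banach algebra. Moreover,
\[
\sup_{\Z}|g|\le\|g\|_p,\qquad \|\partial g\|_p\le\|g\|_R/(R-p)\quad(p<R).
\]
By (A), the measure $\ell(dt)=\|\lambda_t\|_R\,dt$ has mass at most $K$ on $[0,\tau]$. Hence $\|\Lambda_t\|_R\le K$ and $\|S_t/S_s\|_R\le e^K$. Finite linear combinations of the $e_b$ will be called exponential sums. They are dense in $C^1(\Z)$, even when $b$ is confined to a neighbourhood of $0$, because differentiation in $b$ at $0$ puts every polynomial in their closure.

By a functional we mean a map $\rho(g)=\rho_0(g)+\rho_1(\partial g)$, where $\rho_0,\rho_1$ are finite signed measures on $\Z$. We write it as $\rho=\rho_0+\rho_1\partial$. Put $a=(1+R)/2$ and, for $p\in\{a,R\}$,
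\[
\|\rho\|_p^*=\sup_{b\in\R^d}e^{-p|b|}|\rho(e_b)|.
\]
Then $|\rho(g)|\le\|\rho\|^*_p\|g\|_p$ and $\|\rho\|_R^*\le\|\rho\|_a^*$. If $\rho$ is a measure, then also $\|g\rho\|_p^*\le\|g\|_p\|\rho\|_p^*$ and $\|\rho\partial\|^*_R\le c\|\rho\|_a^*$. Finally, $|b^\alpha|/\alpha!\le a^{-|\alpha|}e^{a|b|}$ for every multi-index $\alpha$, so the power series of $e_b$ gives
\begin{equation}\label{moments}
\|\rho\|_a^*\le\sum_\alpha a^{-|\alpha|}|\rho(z^\alpha)|.
\end{equation}

We now define the estimator. Let $Y_i(t)=I(X_i\ge t)$ and $N_i(t)=\Delta_iI(X_i\le t)$, and let $Q_n$ be the empirical law of the $Z_i$. For $u,v\in\R^n$, put
\[
\Y_tu=\frac1n\sum_{i=1}^nY_i(t)u_i\delta_{Z_i},\qquad
\langle u,v\rangle_t=\frac1n\sum_{i=1}^nY_i(t)u_iv_i,\qquad [u]_t^2=\langle u,u\rangle_t.
\]
A function of $z$ is identified with its vector of values at the $Z_i$ when needed. Start from $\hat\pi_{0-}=Q_n$ and define recursively
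\begin{align}
\hat u(t)&=\arg\min_u\big\{n\|\Y_tu-\hat\pi_{t-}\|_a^{*2}+[u]_t^2\big\},\label{defu}\\
\hat v(t)&=\arg\min_v\big\{n\|\Y_tv-\hat\pi_{t-}\partial\|_R^{*2}+[v]_t^2\big\},\label{defv}\\
\hat\pi_t&=Q_n-\frac1n\sum_{i=1}^n\int_0^t\hat u_i(s)\,\delta_{Z_i}\,dN_i(s).\label{defpi}
\end{align}
Coordinates outside the risk set are set to zero. Both problems are strictly convex in the other coordinates, and they need only be solved at the failure times. The estimator is
\[
\hat\theta=\frac{\hat\kappa_1}{\hat\kappa},\qquad
\hat\kappa_1=\frac1n\sum_{i=1}^n\Delta_iw(X_i)\hat v_i(X_i),\qquad
\hat\kappa=\frac1n\sum_{i=1}^n\Delta_iw(X_i)\hat u_i(X_i),
\]
with $\hat\theta=0$ if $\hat\kappa=0$. It depends on $R$ and $w$, and otherwise only on the data.

The weights $\hat u$ correct the risk set for censoring. If we required exact balance at $b=0$ only, the solution of least norm would be $n$ times the Kaplan--Meier weight of Xu and O'Quigley (2000). The weights $\hat v$ make the contribution of a single failure nearly unbiased for the current value of $\beta_1$, simultaneously for all values that $\beta$ might take.

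\section{Statistical properties of the estimator}\label{Properties}

We measure the error of an estimator $\tilde\theta$ by
\[
\mathcal R(\tilde\theta,P)=\big(E_P\min\{(\tilde\theta-\theta(P))^2,1\}\big)^{1/2},
\]
and write $\omega_n=\omega_Q(n^{-1/2})$. The choice $g=n^{-1/2}e^{z_1-R}$ in \eqref{modulus}, and the bound on $\partial g$, show that
\begin{equation}\label{trivial}
c^{-1}n^{-1/2}\le\omega_n\le c.
\end{equation}

\subsection{Inference when marginal survival is unknown}

\begin{theorem}\label{upper}
Under model \eqref{model} and assumptions (A)--(C), for every $n\ge1$ and every law $Q$ on $\Z$,
\[
\sup_{P\in\cP(Q)}\mathcal R(\hat\theta,P)\le c\,\omega_Q(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
Use the observed filtration, with all covariates included at time $0$. The processes $M_i(t)=N_i(t)-\int_0^tY_i(s)\lambda_s(Z_i)ds$ are orthogonal martingales (Andersen et al., 1993). The weights are left-continuous and adapted, hence predictable. Comparison with $u=0$ in \eqref{defu} gives $|\hat u_i(t)|/n\le\|\hat\pi_{t-}\|_a^*$, so each failure at most doubles $\|\hat\pi\|_a^*$. It follows that $\hat\pi$, $\hat u$ and $\hat v$ are bounded for fixed $n$, and all moments below are finite. Put
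\[
U_t=\Y_t\hat u(t)-\hat\pi_{t-},\qquad V_t=\Y_t\hat v(t)-\hat\pi_{t-}\partial,\qquad D_t=\hat\pi_t-\pi_t.
\]
For fixed $t$ we have $D_{t-}=D_t$ almost surely.

\emph{Step 1: population weights.} Let $\varphi\in L^2(Q)$. Since $E\{Y_i(t)\mid Z_i\}=(S_tG_t)(Z_i)$, the measure $\Y_t(\varphi/G_t)$ has mean $\varphi\pi_t$. Its value at any monomial has variance at most $K\|\varphi\|_Q^2/n$. By \eqref{moments} and Minkowski's inequality,
\begin{equation}\label{oracle}
nE\|\Y_t(\varphi/G_t)-\varphi\pi_t\|_a^{*2}+E[\varphi/G_t]_t^2\le c\|\varphi\|_Q^2.
\end{equation}

\emph{Step 2: the survivors' distribution.} Equation \eqref{defpi} reads
\[
d\hat\pi_t=-\lambda_t(\hat\pi_{t-}+U_t)\,dt-\frac1n\sum_i\hat u_i\,\delta_{Z_i}\,dM_i.
\]
Solving this linear equation at each $Z_i$ gives $D_t=D_t^\circ+D_t^\dagger$, where
\begin{equation}\label{split}
\begin{aligned}
D_t^\circ&=S_t(Q_n-Q)-\frac1n\sum_i\int_0^t\hat u_i(s)\frac{S_t}{S_s}(Z_i)\,\delta_{Z_i}\,dM_i(s),\\
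D_t^\dagger&=-\int_0^t\frac{S_t}{S_s}\lambda_sU_s\,ds.
\end{aligned}
\end{equation}
Let $y(t)=E\{n\|U_t\|_a^{*2}+[\hat u(t)]_t^2\}$. The martingale isometry and the algebra property give, for all $\alpha$,
\begin{equation}\label{splitbounds}
nE\,D_t^\circ(z^\alpha)^2\le 2+2\int_0^ty\,d\ell,\qquad
\|D_t^\dagger\|_a^*\le e^K\int_0^t\|U_s\|_a^*\,\ell(ds).
\end{equation}
Hence $nE\|D_t\|_a^{*2}\le c+c\int_0^ty\,d\ell$, by \eqref{moments} and the Cauchy--Schwarz inequality. On the other hand, comparison with $u=1/G_t$ in \eqref{defu}, together with \eqref{oracle}, gives $y(t)\le c+2nE\|D_t\|_a^{*2}$. Gronwall's lemma yields
\begin{equation}\label{ubound}
E\{n\|U_t\|_a^{*2}+[\hat u(t)]_t^2+n\|D_t\|_a^{*2}\}\le c\qquad(t\le\tau).
\end{equation}

\emph{Step 3: the derivative weights.} Give $\A_R\times L^2(Q)$ the norm $\max(\|f\|_R,\sqrt n\|g\|_Q)$. On the diagonal, the linear map $(g,g)\mapsto Q(\partial g)$ has norm $\omega_n$. Extend it by the Hahn--Banach theorem and represent its second component by $\xi_n\in L^2(Q)$. Then
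\[
\|\xi_n\|_Q\le\sqrt n\,\omega_n,\qquad |Q(\partial g)-Q(\xi_ng)|\le\omega_n\|g\|_R\quad(g\in\A_R).
\]
Apply this to $g=S_te_b$, and use
\begin{equation}\label{parts}
\pi_t(\partial f)=Q\{\partial(S_tf)\}+\pi_t(f\,\partial\Lambda_t).
\end{equation}
With $\varphi=\xi_n+\partial\Lambda_t$ we obtain $\|\pi_t\partial-\varphi\pi_t\|_R^*\le e^K\omega_n$. Also $\|\varphi\|_Q\le c\sqrt n\,\omega_n$ by \eqref{trivial}. Compare $\hat v(t)$ with $\varphi/G_t$ in \eqref{defv}. By \eqref{oracle}, \eqref{ubound} and $\|D_t\partial\|_R^*\le c\|D_t\|_a^*$,
\begin{equation}\label{vbound}
E\{n\|V_t\|_R^{*2}+[\hat v(t)]_t^2\}\le c\,n\,\omega_n^2\qquad(t\le\tau).
\end{equation}

\emph{Step 4: an exact expansion.} Put
\begin{equation}\label{defr}
q_t=w(t)(\partial\lambda_t-\theta\lambda_t),\qquad r_t=\int_t^\tau\frac{S_s}{S_t}\,q_s\,ds.
\end{equation}
We have $\kappa\ge K^{-2}$, $|\theta|\le c$ and $\|r_t\|_a\le c$. By \eqref{theta}, $Q(r_0)=\int_0^\tau\pi_t(q_t)dt=0$. Separating each $N_i$ into its martingale and compensator therefore gives
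\[
\hat\kappa_1-\theta\hat\kappa=\frac1n\sum_i\int_0^\tau w(\hat v_i-\theta\hat u_i)dM_i+\int_0^\tau\{w(V_t-\theta U_t)(\lambda_t)+D_t(q_t)\}dt.
\]
Insert \eqref{split} and exchange the order of integration. The result is
\begin{equation}\label{expansion}
\begin{aligned}
\hat\kappa_1-\theta\hat\kappa={}&Q_n(r_0)+\frac1n\sum_i\int_0^\tau\big\{w\hat v_i-(w\theta+r_t(Z_i))\hat u_i\big\}dM_i\\
&+\int_0^\tau\big\{wV_t(\lambda_t)-U_t((w\theta+r_t)\lambda_t)\big\}dt.
\end{aligned}
\end{equation}
The last integral is at most $c\int(\|V_t\|_R^*+\|U_t\|_a^*)d\ell$ in absolute value. By \eqref{trivial}, \eqref{ubound} and \eqref{vbound}, each of the three terms has second moment at most $c\,\omega_n^2$. Similarly,
\[
\hat\kappa-\kappa=\frac1n\sum_i\int_0^\tau w\hat u_i\,dM_i+\int_0^\tau w(U_t+D_t)(\lambda_t)\,dt
\]
has second moment at most $c/n$. Thus
\[
\mathcal R(\hat\theta,P)^2\le4\kappa^{-2}E(\hat\kappa_1-\theta\hat\kappa)^2+P(\hat\kappa<\kappa/2)\le c\,\omega_n^2.\qedhere
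\]
\end{proof}

By \eqref{ubound}, $\hat\pi_t(1)$ also estimates the marginal survival probability $1-F(t)$ at the rate $n^{-1/2}$, for every $Q$ and with no model for the censoring.

\subsection{Inference given $F(t)$}

\begin{theorem}\label{lower}
Let $Q$ be any law on $\Z$, let $G$ satisfy (B), and let $F$ be an absolutely continuous failure time distribution with $1/K\le F(\tau)\le1-e^{-K/2}$. For every $n\ge1$ and every estimator $\tilde\theta$, which may depend on $F$, $Q$ and $G$,
\[
\sup_P\mathcal R(\tilde\theta,P)\ge c^{-1}\omega_Q(n^{-1/2}).
\]
The supremum is over the laws in $\cP(Q)$ that have marginal $F$ on $[0,\tau]$, censoring law $G$ and a piecewise constant coefficient $\beta$.
\end{theorem}

We call a law \emph{relaxed} if it satisfies (B) and (C) and its hazard has the form
\[
\lambda_t=\int_{\mathcal B}e_b\,\nu_t(db),\qquad \int_0^\tau\|\lambda_t\|_R\,dt<K,
\]
where the $\nu_t$ are nonnegative measures on a compact set $\mathcal B$, measurable in $t$. For such a law we define $\theta$ by \eqref{theta}. Lemma A in the Appendix shows that a relaxed law is a limit of mixtures of laws from model \eqref{model}, all with the same marginal. It therefore suffices to bound the risk over relaxed laws.

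\begin{proof}
Let $g=\int e_b\,\eta(db)$, where $\eta$ has compact support and $\|g\|_R\le1/2$. With the Jordan decomposition $\eta=\eta^+-\eta^-$, put
\[
f_\pm=1+\int e_b\,\eta^\pm(db).
\]
Then $f_+-f_-=g$ and $1\le f_\pm\le3/2$ on $\Z$. Define $L_\pm(t)$ by $Q(e^{-L_\pm(t)f_\pm})=1-F(t)$. Since $f_\pm\ge1$, we have $L_\pm\le K/2$. The cumulative hazards $L_\pm(t)f_\pm$ thus define relaxed laws $P_\pm$ with marginal $F$. Under $P_\pm$, the conditional density of $T$ with respect to $F$ on $[0,\tau]$ is $f_\pm\phi_\pm(t)$, where
\[
\phi_\pm(t)=\frac{e^{-L_\pm(t)(f_\pm-1)}}{Q\{f_\pm e^{-L_\pm(t)(f_\pm-1)}\}}.
\]

The derivative of $x\mapsto Q(e^{-xf_+})$ is at most $-e^{-K}$ on $[0,K/2]$, so $|L_+-L_-|\le c\|g\|_Q$. Consequently the two versions of each of $\phi_\pm$, $f_\pm\phi_\pm$ and $e^{-L_\pm(\tau)f_\pm}$ differ at $z$ by at most $c(|g(z)|+\|g\|_Q)$. These quantities are also bounded away from zero. The squared Hellinger distance between the two laws of $(\min(T,\tau),Z)$ is therefore at most $c\|g\|_Q^2$, and censoring by the common law $G$ cannot increase it. So there is $\delta_0\in(0,1/2]$, depending only on $(d,R,K)$, such that the two sample laws are within $1/2$ in total variation whenever $\|g\|_Q\le\delta_0n^{-1/2}$. Le Cam's two-point argument then gives
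\begin{equation}\label{lecam}
\max_\pm\mathcal R(\tilde\theta,P_\pm)\ge\tfrac12\min\{|\theta_+-\theta_-|/2,\,1\}.
\end{equation}

Let $\bar\phi_\pm=\kappa^{-1}\int_0^\tau w\phi_\pm\,dF$. By \eqref{theta}, $\theta_\pm=Q(\bar\phi_\pm\partial f_\pm)$, and hence
\begin{equation}\label{gap}
\theta_+-\theta_-=Q(\partial g)+Q[\partial\{(\bar\phi_+-1)g\}]-Q(g\,\partial\bar\phi_+)+Q\{(\bar\phi_+-\bar\phi_-)\partial f_-\}.
\end{equation}
The exponential series in $\A_R$ gives $\|\bar\phi_+-1\|_R\le c\|g\|_R$. Since also $|\partial f_-|\le c\|g\|_R$, the last two terms of \eqref{gap} are at most $c\|g\|_R\|g\|_Q$ in absolute value.

Take a nearly extremal measure in \eqref{modulus}, restrict it to a large ball and shrink it slightly. This gives $g_0$, with compactly supported measure, such that $\|g_0\|_R\le1$, $\|g_0\|_Q\le n^{-1/2}$ and $Q(\partial g_0)\ge\omega_n/2$. Let $g=\delta g_0$ with $\delta\le\delta_0$. Then
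\[
\|(\bar\phi_+-1)g\|_R\le c\delta^2,\qquad\|(\bar\phi_+-1)g\|_Q\le c\delta^2n^{-1/2}.
\]
By the definition of $\omega_n$, the second term of \eqref{gap} is at most $c\delta^2\omega_n$ in absolute value. Using \eqref{trivial}, we get $\theta_+-\theta_-\ge(\delta/2-c\delta^2)\omega_n$. Choose $\delta$ small, and apply \eqref{lecam} and Lemma A.
\end{proof}

Theorems \ref{upper} and \ref{lower} show that the minimax risk is of order $\omega_n$ whether or not $F$ is known. To say when this is the parametric rate, define
\[
J=\sup\{Q(\partial g)^2:\ g\in C^1(\Z),\ \|g\|_Q\le1\}.
\]
This is the Fisher information of $Q$ for a shift of the first coordinate. When $d=1$, it is finite exactly when $Q$ has a density $f$ that is absolutely continuous on $\R$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber, 1981, Section 4.4).

\begin{theorem}\label{iff}
Consider the minimax risk over $\cP(Q)$, or over the smaller class of Theorem \ref{lower}.
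\begin{enumerate}[(i)]
\item It is $O(n^{-1/2})$ if and only if $J<\infty$.
\item If $Z_1$ takes finitely many values, it is bounded away from zero. If $d=1$ and $Q$ has infinite support, it tends to zero.
\end{enumerate}
Both statements remain true if we also impose $\sup_t|\beta(t)|\le B$, for any fixed $B>0$.
\end{theorem}

\begin{proof}
We have $\sqrt n\,\omega_n=\sup\{Q(\partial g):\|g\|_R\le\sqrt n,\ \|g\|_Q\le1\}$. This increases to $J^{1/2}$, because exponential sums are dense in $C^1(\Z)$. Statement (i) follows.

Suppose that $Z_1$ takes finitely many values. By density and finite dimension, some exponential sum $g_0$ in $z_1$ has $g_0=0$ and $\partial g_0=1$ at all these values. Hence $\omega_n\ge1/\|g_0\|_R$. Now let $d=1$ and let $Q$ have infinite support. Suppose that $\|g_n\|_R\le1$ and $\|g_n\|_Q\to0$. The $g_n$ are holomorphic and bounded by $1$ on the strip $|\mathrm{Re}\,z|<R$. Any locally uniform limit of a subsequence vanishes on the support of $Q$, and so vanishes identically. By Montel's theorem, $\partial g_n\to0$ uniformly on $[-1,1]$. Thus $\omega_n\to0$, which proves (ii).

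For the last assertion, only the lower bounds need checking. The construction of Theorem \ref{lower} gives coefficients with values in $\{0\}\cup\mathrm{supp}\,\eta$. Moreover \eqref{gap} shows that
\[
|\theta_+-\theta_--Q(\partial g)|\le c\|g\|_R^2.
\]
Use exponential sums with $|b|\le B$. If $J=\infty$, take $g=\delta_0n^{-1/2}g_0$, where $g_0$ is fixed, $\|g_0\|_Q\le1$ and $Q(\partial g_0)$ is arbitrarily large, and let $n\to\infty$ in \eqref{lecam}. If $Z_1$ takes finitely many values, take a small fixed multiple of the interpolating sum above.
\end{proof}

Duroux et al.\ (2016) also suggest calibrating the analysis to a reference population. Let $H$ be a given absolutely continuous probability distribution on $[0,\tau]$, and let $\theta_H=\int_0^\tau\beta_1\,dH$. For this target, knowledge of $F$ changes the answer.

\begin{theorem}\label{reference}
Fix any $Q$ on $\Z$ and any $G$ satisfying (B). Consider the laws in $\cP(Q)$ with censoring law $G$ and with $1/K\le dH/dF\le K$ on $[0,\tau]$. If $F$ is known, $\theta_H$ can be estimated with risk at most $c\,\omega_Q(n^{-1/2})$. If $F$ is unknown, every estimator of $\theta_H$ has maximum risk at least $(\log2)/(6R)$, for every $n$.
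\end{theorem}

\begin{proof}
The first statement is Theorem \ref{upper} with $w=dH/dF$.

For the second, let $B=(\log2)/R$, $b=(B,0,\dots,0)'$ and $p\in\{1/3,2/3\}$. Divide $[0,\tau]$ into $k$ equal cells. Independently on each cell, let $(\beta,\lambda_0)$ equal $(b,H'/(3p))$ with probability $p$, and $(0,H'/(3-3p))$ otherwise. The integral in (A) is at most $2$, and $e^{-2}/4\le dF/dH\le2$. Since $K\ge30$, all these laws belong to the class.

As $k\to\infty$, Chebyshev's inequality gives $\theta_H\to pB$ and $\Lambda_t(z)\to H(t)\{1+e_b(z)\}/3$ in probability. The hazards at distinct times are eventually independent, with mean $H'(t)(1+e_b)/3$. As in the last paragraph of the proof of Lemma A, the mixture of the sample laws converges in total variation to the sample law with this mean hazard. The limit is the same for both values of $p$, while the limiting targets differ by $B/3$. The average of the two squared risks is therefore at least $(B/6)^2$ in the limit.
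\end{proof}

\section{Efficiency under finite Fisher information}\label{Efficiency}

Suppose that $J<\infty$. By the Riesz representation theorem there is $\xi\in L^2(Q)$ with $Q(\xi^2)=J$ and $Q(\partial g)=Q(\xi g)$ for all $g\in C^1(\Z)$. With $r_t$ as in \eqref{defr}, define
\[
h_t=\frac{w(t)(\xi+\partial\Lambda_t-\theta)-r_t}{G_t},\qquad
\psi_i=\frac1\kappa\Big\{r_0(Z_i)+\int_0^\tau h_t(Z_i)\,dM_i(t)\Big\}.
\]
The $\psi_i$ are centred, satisfy $|\psi_i|\le c(1+|\xi(Z_i)|)$, and have variance
\[
\sigma^2(P)=\kappa^{-2}\Big\{Q(r_0^2)+\int_0^\tau Q(h_t^2S_tG_t\lambda_t)\,dt\Big\}.
\]

\begin{theorem}\label{clt}
Fix $Q$ with $J<\infty$ and $G$ satisfying (B). Uniformly over the laws in $\cP(Q)$ with censoring law $G$,
\[
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\psi_i+o_P(1).
\]
The bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta)$ and $N(0,\sigma^2(P))$ tends to zero uniformly over these laws.
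\end{theorem}

\begin{proof}
Here $c$ may also depend on $J$, and $c_\eps$ may further depend on $Q$, $G$ and $\eps$. Let $u^*=1/G_t$ and $v^*=(\xi+\partial\Lambda_t)/G_t$. It suffices to prove that, uniformly,
\begin{equation}\label{goal}
\int_0^\tau\big\{n\|U_t\|_a^{*2}+n\|V_t\|_R^{*2}+[\hat u-u^*]_t^2+[\hat v-v^*]_t^2\big\}\,\ell(dt)\overset{P}{\longrightarrow}0.
\end{equation}
Indeed, the last integral in \eqref{expansion} is then $o_P(n^{-1/2})$, and Lenglart's inequality allows us to replace $\hat u,\hat v$ by $u^*,v^*$ in the martingale term. Since $\hat\kappa-\kappa=O_P(n^{-1/2})$, the expansion follows. Lindeberg's theorem, with the square integrable envelope $c(1+|\xi|)$, gives the normal approximation.

We treat \eqref{defu} and \eqref{defv} together. Let $(\hat x,x^*,p)$ stand for $(\hat u,u^*,a)$ or $(\hat v,v^*,R)$. Let $I(x)$ be the functional inside the norm in the corresponding criterion.

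\emph{Step 1: a deterministic inequality.} Let $x\in\R^n$ and $g\in\A_R$. The minimality of $\hat x$ gives
\[
n\|I(\hat x)\|_p^{*2}+[\hat x-x]_t^2\le n\|I(x)\|_p^{*2}-2\langle x,\hat x-x\rangle_t.
\]
Since $\langle g,\hat x-x\rangle_t=\{I(\hat x)-I(x)\}(g)$, we have
\[
|\langle x,\hat x-x\rangle_t|\le[x-g]_t[\hat x-x]_t+\|g\|_R\{\|I(\hat x)\|_p^*+\|I(x)\|_p^*\}.
\]
Completing the squares yields
\begin{equation}\label{determ}
\sqrt n\|I(\hat x)\|_p^*+[\hat x-x]_t\le3\big\{\sqrt n\|I(x)\|_p^*+[x-g]_t+n^{-1/2}\|g\|_R\big\}.
\end{equation}

\emph{Step 2: two finite approximating sets.} Fix $\eps>0$. The family $\{1/G_t\}$ is bounded and monotone in $t$, so it is totally bounded in $L^2((1+\xi^2)Q)$. The functions $\partial\Lambda_t$ are uniformly bounded and uniformly Lipschitz, over all $t$ and all laws considered. Hence there is a finite set of exponential sums that always contains some $g$ with $\|x^*-g\|_Q\le\eps$.

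Let $\mathcal N$ be the space of functionals $\rho_0+\rho_1\partial$ with $\rho_0,\rho_1$ carried by the support of $Q$. We claim that each $\rho\in\mathcal N$ is a $\|\cdot\|_a^*$-limit of measures $\zeta Q$ with $\zeta$ bounded. Identify $\rho$ with the function $b\mapsto e^{-a|b|}\rho(e_b)$ in $C_0(\R^d)$. Continuous linear forms on this space act as $\rho\mapsto\rho(f)$ with $f\in\A_a$. If such a form annihilates every $\zeta Q$, then $f=0$ on the support of $Q$. For every polynomial $\chi$ we then have
\[
Q(\chi\,\partial f)=Q(\xi\chi f)-Q(f\,\partial\chi)=0.
\]
So $\partial f$ also vanishes on the support, and the form annihilates $\mathcal N$. The claim follows from the Hahn--Banach theorem.

Put $m(\rho)=\sum_\alpha a^{-|\alpha|/2}|\rho(z^\alpha)|$. By \eqref{moments}, the set $\{\rho\in\mathcal N:m(\rho)\le1\}$ is totally bounded for $\|\cdot\|_a^*$. There is therefore a finite set $\mathcal F$ of bounded functions such that every $\rho\in\mathcal N$ has some $\zeta\in\mathcal F$ with
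\begin{equation}\label{net}
\|\rho-m(\rho)\zeta Q\|_a^*\le\eps\,m(\rho).
\end{equation}
Let $\mathcal E_n$ be the event that $\|\Y_t\{\zeta/(S_tG_t)\}-\zeta Q\|_a^*\le\eps$ for all $t\le\tau$ and all $\zeta\in\mathcal F$. The processes $Y_i(t)/(S_tG_t)(Z_i)$ are bounded martingales for the filtration generated by the covariates and the at-risk indicators. Doob's inequality, applied at each monomial, and \eqref{moments} give $P(\mathcal E_n^c)\le c_\eps/n$.

\emph{Step 3: comparison.} By \eqref{parts}, $\pi_t\partial=(\xi+\partial\Lambda_t)\pi_t$. So the mean of $\Y_tx^*$ is $\pi_t$ in the first case and $\pi_t\partial$ in the second. Write $-I(x^*)=\rho+\rho'$, where $\rho'$ is $D_t^\dagger$ or $D_t^\dagger\partial$, respectively. Almost surely, $\rho$ belongs to $\mathcal N$ and is the sum of $E\Y_tx^*-\Y_tx^*$ and of $D_t^\circ$ or $D_t^\circ\partial$. By the variance bound that precedes \eqref{oracle}, and by \eqref{splitbounds} and \eqref{ubound},
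\[
E\rho(z^\alpha)^2\le c(1+|\alpha|)^2/n,\qquad\text{so that}\qquad E\,m(\rho)^2\le c/n.
\]
Choose $\zeta$ by \eqref{net}, and put $x=x^*+m(\rho)\zeta/(S_tG_t)$. Then $[x-x^*]_t\le c_\eps m(\rho)$ and, on $\mathcal E_n$,
\[
\|I(x)\|_p^*\le2\eps\,m(\rho)+c\int_0^t\|U_s\|_a^*\,\ell(ds).
\]
Insert this $x$, and the $g$ of Step 2, in \eqref{determ}. Squaring and taking expectations on $\mathcal E_n$, we get
\[
E\big\{n\|I(\hat x)\|_p^{*2}+[\hat x-x^*]_t^2;\ \mathcal E_n\big\}\le c\eps^2+\frac{c_\eps}n+c\int_0^tE\big\{n\|U_s\|_a^{*2};\ \mathcal E_n\big\}\,\ell(ds).
\]
In the first case $I(\hat x)=U_t$, and Gronwall's lemma bounds the left side by $c\eps^2+c_\eps/n$. The same bound then follows in the second case. Since $\eps$ is arbitrary, this proves \eqref{goal}.
\end{proof}

We now show that $\sigma^2$ cannot be improved when $F$ and $Q$ are unknown. Given $P_0\in\cP(Q)$, let $\mathcal U_n(\delta,B)$ be the set of laws that satisfy \eqref{model} and (A)--(C) and have three further properties. Their censoring law is that of $P_0$. Their conditional cumulative hazard is within $\delta$ of that of $P_0$, uniformly on $[0,\tau]\times\Z$. Their covariate law has a $Q$-density that is uniformly within $B/\sqrt n$ of $1$.

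\begin{theorem}\label{lam}
Let $w=1$ and $J<\infty$. Let $P_0\in\cP(Q)$ have a bounded coefficient $\beta$ and satisfy (A) and (C) with strict inequalities. Let $\mathcal L(x)\ge0$ be a bounded, Lipschitz, nondecreasing function of $|x|$, and let $W\sim N(0,\sigma^2(P_0))$. For every sequence of estimators $\tilde\theta$ and every $\delta>0$,
\[
\sup_B\,\liminf_{n\to\infty}\,\sup_{P\in\mathcal U_n(\delta,B)}E_P\mathcal L\{\sqrt n(\tilde\theta-\theta(P))\}\ge E\mathcal L(W).
\]
For $\tilde\theta=\hat\theta$, the left side tends to $E\mathcal L(W)$ as $\delta\to0$, even with $\limsup$ in place of $\liminf$.
\end{theorem}

\begin{proof}
For the lower bound we may suppose that $\sigma(P_0)>0$. Quantities without further marks refer to $P_0$. Let $g_t=\sum_j\gamma_j(t)e_{b_j}$ be a finite sum with bounded measurable coefficients, and let $\bar g_t=\sum_j|\gamma_j(t)|e_{b_j}$. For small $\eps>0$ and $|s|<\eps$, the hazard and covariate law
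\[
\lambda_t(1+\eps\bar g_t+sg_t),\qquad(1+sr_0)Q
\]
define a relaxed law whose cumulative hazard is within $\delta/2$ of $\Lambda$. For fixed $\eps$ this is a smooth parametric family in $s$ with bounded score. Let $I_\eps$ be its information, and $\dot\theta_\eps$ the derivative of $\theta$, at $s=0$. Differentiate \eqref{theta}, and use Fubini's theorem and \eqref{parts}. As $\eps\to0$ we obtain
\[
I_\eps\to Q(r_0^2)+\int_0^\tau Q(g_t^2S_tG_t\lambda_t)dt,\qquad
\kappa\dot\theta_\eps\to Q(r_0^2)+\int_0^\tau Q(h_tg_tS_tG_t\lambda_t)dt.
\]
The functions $g$ are dense in $L^2(S_tG_t\lambda_t\,dt\,dQ)$. Taking $g$ close to $h$ and then $\eps$ small makes $\dot\theta_\eps^2/I_\eps$ as close to $\sigma^2(P_0)$ as we please.

We apply the parametric local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It states that the supremum, over finite sets of values $x$, of the lower limit of the largest risk at $s=x/\sqrt n$ is at least the mean of $\mathcal L$ under $N(0,\dot\theta_\eps^2/I_\eps)$. For each finite set, Lemma A shows that this largest risk is at most the supremum over $\mathcal U_n(\delta,B)$, once $B$ and $n$ are large. The lower bound follows.

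For attainment, take $P'\in\mathcal U_n(\delta,B)$, with covariate law $Q'$. Let $P$ have the same conditional laws and covariate law $Q$. For large $n$, Theorem \ref{clt} applies to $P$ with $2K$ in place of $K$. The sample likelihood ratio of $P'$ to $P$ has second moment at most $e^{B^2}$, so the expansion also holds under $P'$. Moreover,
\[
\theta(P')-\theta(P)=Q'(r_0)/\kappa(P')=E_{P'}\psi_1+O(n^{-1}),
\]
where $r_0$ and $\psi_1$ now refer to $P$. By Lindeberg's theorem, the law of $\sqrt n(\hat\theta-\theta(P'))$ is uniformly close to $N(0,\sigma^2(P))$.

It remains to check that $\sigma^2(P)\to\sigma^2(P_0)$ as $\delta\to0$. Second derivatives of $\Lambda_t$ in $z$ are uniformly bounded, so uniform convergence of $\Lambda$ implies that of $\partial\Lambda$. The quantities $\kappa$, $\theta$, $r_t$ and $\sigma^2$ are built successively from Stieltjes integrals in time against $\Lambda$ and $\partial\Lambda$. These integrators have uniformly bounded variation. For each $z$, the integrands converge uniformly in time to functions of bounded variation. Integration by parts, followed by dominated convergence with the envelope $c(1+\xi^2)$, gives the result.
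\end{proof}

The cost of estimating $\theta$ rather than $\beta^*$ is simple when $d=1$, $w=1$, $\beta=0$ and the censoring does not depend on $Z$. Then
\[
\sigma^2=\frac{J}{F(\tau)^2}\int_0^\tau\frac{dF(t)}{G_t}.
\]
The asymptotic variance of the estimator of Duroux et al.\ (2016, Section 5) is the same expression with $1/\mathrm{Var}(Z)$ in place of $J$. The ratio is $J\,\mathrm{Var}(Z)\ge1$. For the density $\cos^2(\pi z/2)$ on $[-1,1]$ it equals $\pi^2/3-2$, or about $1.29$.

\section{An illustration on two covariate distributions}\label{Illustration}

The first distribution below is the one used in the simulations of Duroux et al.\ (2016). The second describes an exposure that is either absent or above a threshold.

\begin{property}
Let $d=1$, and consider the minimax risk over $\cP(Q)$ as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $Q$ is uniform on $[0,1]$, the risk is of exact order $n^{-1/2}\log n$.
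\item Let $Q$ give mass $1/2$ to $0$ and spread mass $1/2$ uniformly on $[s,1]$, where $0<s<1$. The risk is $n^{-\gamma/2+o(1)}$, where $\gamma\in(0,1)$ is the probability that planar Brownian motion started at $0$ hits $[s,1]$ before leaving the strip $|\mathrm{Re}\,z|<R$.
\end{enumerate}
\end{property}

\begin{proof}
By Theorems \ref{upper} and \ref{lower}, it suffices to evaluate $\omega_Q(\eps)$ as $\eps\to0$. Let $\mathcal I$ be the interval $[0,1]$ or $[s,1]$. Let $p_k$ be the Legendre polynomials, orthonormal for the uniform law on $\mathcal I$. They satisfy $|p_k|\le\sqrt{2k+1}$ on $\mathcal I$, with values $(\pm1)^k\sqrt{2k+1}$ at the end points. So a polynomial of degree $m$ is bounded on $\mathcal I$ by $m+1$ times its root mean square. If $\|g\|_R\le1$, the $k$th Taylor coefficient of $g$ at $0$ is at most $R^{-k}$ in absolute value. Truncation at a degree of order $\log(1/\eps)$ shows that, if also $\|g\|_Q\le\eps$, then
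\begin{equation}\label{sup}
\sup_{\mathcal I}|g|\le c\,\eps\log(1/\eps).
\end{equation}

(i) Here $Q(\partial g)=g(1)-g(0)$, so \eqref{sup} gives the upper bound. For the lower bound, let $p$ be the polynomial $\sum_{k\le m,\ k\text{ odd}}\sqrt{2k+1}\,p_k$, normalised so that $\|p\|_Q=1$. Then $p(1)-p(0)\ge m$, and the sum of the absolute values of the coefficients of $p$ is at most $c^m$. The function
\[
g(z)=\frac\eps2\,p\Big(\frac{e^z-1}{e-1}\Big)
\]
has $\|g\|_Q\le\eps$, $\|g\|_R\le\eps c^m$ and $Q(\partial g)\ge\eps m/2$. Take for $m$ the integer part of a small multiple of $\log(1/\eps)$.

(ii) Here $Q(\partial g)=g'(0)/2+O(\sup_{\mathcal I}|g|)$. Let $\gamma(z)$ be the harmonic measure of $\mathcal I$ in the strip with $\mathcal I$ removed, so that $\gamma(0)=\gamma$. Since $|g|\le1$ on the strip, the two-constants theorem (Ransford, 1995, Section 4.3) gives $|g(z)|\le(\sup_{\mathcal I}|g|)^{\gamma(z)}$. Use \eqref{sup} and Cauchy's estimate on an arbitrarily small circle about $0$. This yields $\omega_Q(\eps)\le\eps^{\gamma-o(1)}$.

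Conversely, take $R_1>R$, and let $\gamma_1(z)$ be the corresponding harmonic measure in the strip $|\mathrm{Re}\,z|<R_1$. It is the Green potential of a positive measure on $\mathcal I$, whose mass we denote by $\mu$ (Saff and Totik, 1997, Section II.5). Choose $m$ points of $\mathcal I$ whose empirical law tends to this measure divided by $\mu$. For each point take a conformal map of the strip onto the unit disc that vanishes there and is real on the real axis. Let $B_m$ be the product of these maps. Then $|B_m|\le1$ and
\[
(\mu/m)\log|B_m|\to-\gamma_1
\]
locally uniformly off $\mathcal I$. The maximum principle, on curves that closely surround $\mathcal I$, gives $\sup_{\mathcal I}|B_m|\le\exp\{-(1-o(1))m/\mu\}$. We can therefore choose $m$ so that $\sup_{\mathcal I}|B_m|\le\eps$ and $|B_m(0)|=\eps^{\gamma_1(0)+o(1)}$.

Let $g(z)=ze^{z^2}B_m(z)$. Fourier inversion on the lines $\mathrm{Re}\,z=\pm(R+R_1)/2$ shows that $\|g\|_R$ is bounded uniformly in $m$. Also $\|g\|_Q=O(\eps)$ and $g'(0)=B_m(0)$. Since $\gamma_1(0)<1$, we obtain $\omega_Q(\eps)\ge\eps^{\gamma_1(0)+o(1)}$. Finally, $\gamma_1(0)\to\gamma$ as $R_1\downarrow R$.
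\end{proof}

\section{Discussion}

Under assumptions (A)--(C), the difficulty of estimating the average regression effect is determined by the covariate distribution, through $\omega_Q$. When this distribution has finite Fisher information, the exact average is available at the parametric rate. Neither homoscedasticity, nor smoothing in time, nor a censoring model is needed. In a two-sample comparison no method is uniformly consistent, so one must either restrict the variation of $\beta$ or accept a different target such as $\beta^*$. Our lower bounds are uniform statements, and do not exclude consistency at each fixed $\beta$.

Knowledge of marginal survival can improve the minimax risk for $E[\beta_1(T)\mid T\le\tau]$ by at most a constant factor. Its larger value lies in carrying the average over to a reference population. Suppose that a working marginal $\tilde F$ is used for this purpose, with $w=dH/d\tilde F$ between $1/K$ and $K$, and let $\varrho=dF/d\tilde F$. Then $\hat\theta$ estimates $\theta_H+\mathrm{Cov}_H(\beta_1,\varrho)/E_H\varrho$. This describes, for our estimator, the joint effect of non-proportional hazards and a misspecified marginal. The bias vanishes if either is absent.

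We have not treated time-dependent covariates, which Duroux et al.\ allow, or averages that extend to the end of the support of $T$. Nor have we studied the numerical behaviour of \eqref{defu}--\eqref{defv} in small samples.

\section*{Appendix}

\begin{lemmaA}
Let $P$ be a relaxed law with compact set $\mathcal B$. There are random laws $P_k$ from model \eqref{model}, with piecewise constant coefficients in $\mathcal B$ and with the same $Q$, $G$ and marginal $F$ on $[0,\tau]$ as $P$, such that the following hold as $k\to\infty$.
\begin{enumerate}[(i)]
\item In probability, $\sup_{t,z}|\Lambda_t^k(z)-\Lambda_t(z)|\to0$ and $\theta(P_k)\to\theta(P)$. The probability that $P_k$ satisfies (A) tends to one.
\item For each $n$, the mixture of the laws of the $n$ observations under $P_k$ converges in total variation to their law under $P$.
\end{enumerate}
Consequently, for any estimator and any bounded Lipschitz loss, the risk at $P$ is at most the supremum of the risk over any class that contains $P_k$ with probability tending to one.
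\end{lemmaA}

\begin{proof}
Let $\bar\lambda(t)=\pi_t(\lambda_t)/\pi_t(1)$ be the marginal hazard. For $b\in\mathcal B$ and $L\in C(\Z)$, put
\[
\mu_t(db)=\frac{\pi_t(e_b)\,\nu_t(db)}{\pi_t(\lambda_t)},\qquad
\Phi(b,L)=e_b\,\frac{Q(e^{-L})}{Q(e_be^{-L})}.
\]
Where $\bar\lambda(t)=0$, let $\mu_t$ be any fixed probability on $\mathcal B$. The map $\Phi$ is bounded, continuous in $b$, and Lipschitz in $L$ for the supremum norm, uniformly in $b$. Direct substitution gives
\begin{equation}\label{average}
\lambda_t=\bar\lambda(t)\int\Phi(b,\Lambda_t)\,\mu_t(db).
\end{equation}

Divide $[0,\tau]$ into $k$ equal cells. Let $\beta^k$ be constant on each cell, with values drawn independently from the time average of $\mu_t$ over that cell. By Picard iteration, the equation
\[
\Lambda_t^k=\int_0^t\bar\lambda(s)\,\Phi(\beta^k(s),\Lambda_s^k)\,ds
\]
has a unique solution. Its hazard has the form \eqref{model}. By the definition of $\Phi$, its marginal hazard is exactly $\bar\lambda$. This defines $P_k$.

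Apply Lebesgue's differentiation theorem to a countable dense subset of $C(\mathcal B)$. It shows that the law of $\beta^k(t)$ converges weakly to $\mu_t$ for almost every $t$. If $\chi(t,b)$ is bounded, measurable in $t$ and continuous in $b$, it follows that
\begin{equation}\label{lln}
\int_0^\tau\bar\lambda(t)\chi(t,\beta^k(t))\,dt\overset{P}{\longrightarrow}\int_0^\tau\bar\lambda(t)\int\chi(t,b)\,\mu_t(db)\,dt.
\end{equation}
Indeed, the mean converges by dominated convergence, and the variance is at most a constant times the largest integral of $\bar\lambda$ over a cell.

By \eqref{average} and \eqref{lln}, $\int_0^t\bar\lambda(s)\Phi(\beta^k(s),\Lambda_s)(z)\,ds$ tends to $\Lambda_t(z)$ in probability. The convergence is uniform in $(t,z)$ by equicontinuity. Gronwall's lemma now gives the uniform convergence of $\Lambda^k$ to $\Lambda$. The choice $\chi=w(t)\{1-F(t)\}b_1$ in \eqref{lln} gives $\theta(P_k)\to\theta(P)$. The choice $\chi=e^{R|b|}\Phi(b,\Lambda_t)(0)$, with the convergence of $\Lambda^k$, shows that the integral in (A) tends to $\int_0^\tau\|\lambda_t\|_R\,dt<K$. This proves (i).

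With respect to a measure that depends only on $Q$ and $G$, the sample density under $P_k$ is
\[
\prod_{i=1}^n\big\{\bar\lambda(X_i)\,\Phi(\beta^k(X_i),\Lambda^k_{X_i})(Z_i)\big\}^{\Delta_i}\exp\{-\Lambda^k_{X_i}(Z_i)\}.
\]
Fix a sample whose failure times are distinct and lie outside the exceptional null set above. By (i) and bounded convergence, replacing $\Lambda^k$ by $\Lambda$ changes the expectation of this product by $o(1)$. For large $k$ the failure times lie in different cells, so the corresponding $\beta^k(X_i)$ are independent. By \eqref{average}, the expectation converges to the sample density under $P$. Scheff\'e's lemma gives (ii). Finally, (i) and (ii) imply that the mean of the risk at $P_k$ converges to the risk at $P$, which proves the last assertion.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

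Boyd, A. P., Kittelson, J. M. and Gillen, D. L. (2012). Estimation of treatment effect under non-proportional hazards and conditionally independent censoring. \emph{Statistics in Medicine} 31, 3504--3515.

Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society B} 34, 187--220.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Duroux, R., Chauvel, C. and O'Quigley, J. (2016). Conditional survival given covariates and marginal survival. arXiv:1610.02508.

G{\o}rgens, T. (2004). Average derivatives for hazard functions. \emph{Econometric Theory} 20, 437--463.

Hattori, S. and Henmi, M. (2012). Estimation of treatment effects based on possibly misspecified Cox regression. \emph{Lifetime Data Analysis} 18, 408--433.

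Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.

Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Annals of Statistics} 6, 473--484.

Luo, J., Rava, D., Bradic, J. and Xu, R. (2023). Doubly robust estimation under possibly misspecified marginal structural Cox model. arXiv:2311.07752.

Martinussen, T., Scheike, T. H. and Skovgaard, I. M. (2002). Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models. \emph{Scandinavian Journal of Statistics} 29, 57--74.

Meng, X., Tian, L., Kehl, K. and Uno, H. (2026). Efficient and debiased learning of average hazard under non-proportional hazards. arXiv:2602.13475.

Murphy, S. A. and Sen, P. K. (1991). Time-dependent coefficients in a Cox-type regression model. \emph{Stochastic Processes and their Applications} 39, 153--180.

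Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61, 1199--1223.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics} 18, 925--938.

Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54, 1461--1481.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

Tian, L., Zucker, D. and Wei, L. J. (2005). On the Cox model with time-varying regression coefficients. \emph{Journal of the American Statistical Association} 100, 172--183.

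van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Xu, R. and O'Quigley, J. (2000). Estimating average regression effect under non-proportional hazards. \emph{Biostatistics} 1, 423--439.

Young, L. C. (1969). \emph{Lectures on the Calculus of Variations and Optimal Control Theory}. Saunders.

Zucker, D. M. and Karr, A. F. (1990). Nonparametric survival analysis with time-dependent covariate effects: a penalized partial likelihood approach. \emph{Annals of Statistics} 18, 329--353.

\endgroup
\end{document}
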